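# Optimal power of one- and two-sided multiple testing for binary outcome data under false discovery proportion control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent counts $X_j\sim\mathrm{Bin}(m,\theta_j)$ and test either $\theta_j=1/2$ or $\theta_j\le1/2$ for every $j$. We construct an empirical Bayes procedure whose false discovery rate is at most the nominal level for all $n$, $m$ and $\theta$. When a positive fraction of the null hypotheses is false and $\log m=n^{o(1)}$, we determine the exact local maximin power among all procedures that asymptotically control the false discovery proportion. Our procedure attains it at every level except possibly one. The optimal power is given by a truncated moment problem of an explicit order $k$, which equals $m$ when $m\le\log_4n$ and is asymptotic to $\sqrt{m\log n}$ when $m\gg\log n$. This also gives the exact gap to the permutation equivariant oracle. For $m\to\infty$, the gap vanishes when the signals lie at distance much larger than $1/k$ from $1/2$, while at distance of order $1/k$ all power can be lost. For sparse vectors whose signals number $\gg\log n$ and form a positive share of the coordinates different from $1/2$, the procedure matches the oracle at every smaller level, for every $m$.

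**Keywords:** binomial distribution, empirical Bayes, false discovery rate, moment problem, permutation equivariant oracle.

## 1 Introduction

Many large-scale testing problems have binary outcomes. In crowdsourcing, each of $n$ objects receives $m$ binary labels. In genomics, each read at a site comes from one of two alleles. We study the model of Ning (2023):
$$Z_{ij}\overset{ind}{\sim}\mathrm{Ber}(\theta_j),\qquad X_j=\sum_{i=1}^mZ_{ij}\sim\mathrm{Bin}(m,\theta_j),\qquad j=1,\dots,n,$$
where $n\ge2$ and $\theta\in[0,1]^n$ is deterministic. The hypotheses are $H_{0j}:\theta_j\in\Theta_0$, where
$$\Theta_0=\{1/2\}\ \text{(two-sided problem)}\qquad\text{or}\qquad\Theta_0=[0,1/2]\ \text{(one-sided problem)}.$$

Building on Castillo and Roquain (2020), Ning bounded the false discovery rate (FDR) of three spike-and-slab procedures in the two-sided problem. The uniform bounds there involve unspecified constants and require polynomial sparsity and $m\gg(\log n)^2$. That paper asks whether fewer trials suffice, how to treat one-sided tests, and how far a data-driven procedure must fall behind the permutation equivariant oracle of Greenshtein and Ritov (2009). We treat these as parts of one question: what is the largest power that a valid procedure can have near a given $\theta$?

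When the null and alternative laws are known, optimal power is well understood (Sun and Cai, 2007; Nie and Wu, 2023). Abraham, Castillo and Roquain (2024) give sharp minimax results for sparse continuous models. Adaptive procedures based on $p$-values (Storey, 2002; Gao and Roquain, 2026) use only the null law, which in general does not identify the null proportion (Genovese and Wasserman, 2004).

The binomial structure of the alternatives carries further information. For fixed $m$, Wood (1999) studied what is identified about the mixing law, and Kline and Walters (2021) bounded posterior null probabilities by linear programming. Brennan, Vinayak and Jamieson (2020) and Ignatiadis and Wager (2022) obtained confidence bounds by optimizing over plausible mixing laws. Tian, Kong and Valiant (2017) and Vinayak et al. (2019) estimated the law of the $\theta_j$ in Wasserstein distance, at rate $1/m\vee1/\sqrt{m\log n}$ over a range of $m$. Jin (2008) and Carpentier and Verzelen (2019) used Fourier methods for the Gaussian null proportion. These works give identification bounds and rates. To our knowledge, neither the exact number of usable moments nor the resulting optimal power was known.

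### 1.1 Valid procedures and the oracle

Procedures may be randomized. For a procedure $\mathsf T$, let $R$, $V$ and $D=R-V$ be the numbers of discoveries, false discoveries and true discoveries. A *signal* is a coordinate with $\theta_j\notin\Theta_0$, and $s$ is the number of signals. Put
$$\mathrm{FDP}=V/(R\vee1),\qquad \mathrm{FDR}=\mathbb E_\theta\mathrm{FDP},\qquad \mathrm{Pow}(\theta,\mathsf T)=\mathbb E_\theta D/(s\vee1).$$
Thus power is one minus the false negative rate.

A sequence of procedures is *valid at level* $t\in(0,1)$ if
$$\sup_{\theta\in[0,1]^n}P_\theta(V>tR+\varepsilon n)\to0\quad\text{for every }\varepsilon>0.\tag{1}$$
This is a weak form of FDP control, which the Benjamini–Hochberg procedure satisfies. It excludes rejecting everything with probability $t$. Randomization of that kind drives optimality when only the FDR is constrained (Nie and Wu, 2023).

A procedure is *equivariant* if permuting the data permutes the law of its output in the same way. Given a sequence $\theta^n$, an *oracle at level* $t$ is an equivariant procedure, allowed to depend on $\theta^n$, such that $V\le tR+o_P(s)$ under $\theta^n$. It need not control errors at any other vector.

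### 1.2 The number of usable moments

Let $I(\tau)=\frac{1+\tau}2\log(1+\tau)+\frac{1-\tau}2\log(1-\tau)$, and define
$$k=k(n,m)=\max\{l\in\{0,\dots,m\}:\ 2mI(l/m)\le\log n\}.\tag{2}$$
Then $k=m$ exactly when $4^m\le n$, and $k\sim\sqrt{m\log n}$ when $m\gg\log n$. Since $\tau^2/2\le I(\tau)\le\tau^2\log2$, we have $k\le\sqrt{m\log n}$ and $k\asymp m\wedge\sqrt{m\log n}$. In particular, $\sqrt m/k\to0$ when $m,n\to\infty$.

### 1.3 Our contribution

The following results cover both testing problems.

- We give a procedure with $\mathrm{FDR}\le t$ for every $n$, $m$ and $\theta$ (Theorem 1).
- For $s\asymp n$ and $\log m=n^{o(1)}$, we find the exact local maximin power of valid procedures and the exact power of the oracle. Our procedure attains the former, except possibly at one level (Theorem 2).
- In the same regime with $m\to\infty$, matching the oracle has a phase transition at signal size $1/k$. We obtain its sharp constant in the two-sided problem (Corollary 1).
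- For sparse vectors whose signals number $\gg\log n$ and form a positive share of the coordinates different from $1/2$, the procedure matches the oracle at every smaller level, with no condition on $m$ (Theorem 3).

The constant in (2) comes from two binomial inequalities with the same exponent. Lemma S3 shows that moments of order up to $(1-\delta)k$ can be estimated. Lemma S4 shows that matching $k$ moments makes two binomial mixtures pointwise close. Neither loses a power of $m$. The duality between moment matching and polynomial approximation is used as in Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2019).

### 1.4 Outline of this paper

Section 2 introduces the procedure, and Section 3 gives its FDR control. Section 4 determines the optimal power. Section 5 discusses the scope of the results. All proofs are in the supplement that follows.

### 1.5 Notation

Let $b_\vartheta$ be the $\mathrm{Bin}(m,\vartheta)$ mass function, and let $b=b_{1/2}$. For a finite measure $G$ on $[0,1]$, write $G(g)=\int g\,dG$ and $f_G=\int b_\vartheta\,dG(\vartheta)$. We write $G\sim_lG'$ when the moments of orders $0,\dots,l$ agree. The empirical law of the coordinates of $\theta$ is $G_\theta$, and $G_n=G_{\theta^n}$. Put $s^*=\#\{j:\theta_j\ne1/2\}$. The Lebesgue measure of $A$ is $|A|$.

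## 2 The moment $q$-value procedure

Let $W_j$ be independent uniform variables and set
$$U_j=\sum_{x<X_j}b(x)+W_jb(X_j).$$
Then $U_j$ is uniform when $\theta_j=1/2$. In the two-sided problem, the class $\mathcal A$ of *regions* consists of the sets $[0,u]\cup[u',1]$ with $u\le u'$. In the one-sided problem it consists of the sets $[u',1]$. We write $R(A)$, $V(A)$ and $D(A)$ for the counts obtained by rejecting when $U_j\in A$.

Put $\beta_A(\vartheta)=P_\vartheta(U\in A)$ and
$$r_G(A)=\int\beta_A\,dG,\qquad v_G(A)=\int_{\Theta_0}\beta_A\,dG.$$
Under the prior $G$, the $q$-value of $A$ is $v_G(A)/r_G(A)$. We maximize its numerator over all priors compatible with the data.

Let $C_l(\vartheta)=\cos(l\arccos(2\vartheta-1))$. For $l\le m$ there is a unique function $c_l$ with $\sum_xc_l(x)b_\vartheta(x)=C_l(\vartheta)$ for all $\vartheta$. Let $\mathcal C$ be the set of probability measures $G$ such that
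$$\Big|G(C_l)-\frac1n\sum_jc_l(X_j)\Big|\le\rho_l:=\|c_l\|_\infty\sqrt{\frac{2\log(4mn/t)}n},\qquad l=1,\dots,m.\tag{3}$$

**Algorithm 1 (the moment $q$-value procedure $\hat{\mathsf T}$).** Input: the counts and a level $t\in(0,1)$.

1. Compute $\hat v(A)=\sup_{G\in\mathcal C}v_G(A)$. If $\mathcal C$ is empty, take $\hat v(A)=|A|$.
2. With $L=\log(8n^2/t)$, set
$$\hat q(A)=\frac{\big(\sqrt{n\hat v(A)}+\sqrt{2L}\big)^2}{(1-1/n)\,R(A)}\in(0,\infty].$$
3. Among regions with $\hat q(A)\le t$, choose $\hat A$ maximizing $R(A)$, and reject $H_{0j}$ when $U_j\in\hat A$. If there is no such region, reject nothing.

Step 1 is a linear program in $G$. Step 2 is a confidence envelope in the sense of Genovese and Wasserman (2004). The algorithm uses neither $s$ nor $k$.

## 3 Uniform FDR control

**Theorem 1.** *In both problems, for every $n\ge2$, $m\ge1$, $t\in(0,1)$ and $\theta\in[0,1]^n$, the procedure $\hat{\mathsf T}$ satisfies*
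$$\mathrm{FDR}\le t\qquad\text{and}\qquad P_\theta(\mathrm{FDP}>t)\le t/n.$$
*In particular, it is valid at level $t$.*

**Remark 1.** The uniform slab gives no such guarantee outside the assumptions of Ning (2023). Take $m=2$, with 60% of the coordinates equal to $1/2$ and the rest equal to $1$. The score for the slab weight at $w=1$, divided by $n$, converges to $0.7/4-0.3/2>0$. Hence $\hat w=1$ with probability tending to one. All three procedures of that paper then reject everything, and their FDR tends to $0.6$ for every $t$.

## 4 The optimal power

### 4.1 Error curves

For a probability measure $G$ and $y\in[0,1]$, let $A_G(y)$ be a shortest region with $r_G(A)\ge y$. The *error curve* of $G$ is
$$\omega_G(y)=v_G(A_G(y)).$$
It is the least expected number of false discoveries, divided by $n$, of a coordinatewise rule that rejects an expected fraction $y$ of the hypotheses.

**Lemma 1.**

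*(a) The function $\omega_G$ is convex, vanishes at $0$, and has slopes in $[0,1]$.*

*(b) If $\sup_{A\in\mathcal A}|r_G(A)-r_{G'}(A)|\le\varepsilon$, then $|v_{G'}(A_G(y))-\omega_{G'}(y)|\le\varepsilon$ for all $y$.*

No equivariant procedure can improve substantially on this curve.

**Proposition 1.** *There is a universal constant $C$ such that, for all $n,m,\theta$, every equivariant procedure, and every event $B$ of positive probability determined by $R$,*
$$\mathbb E_\theta[V\mid B]\ \ge\ n\,\omega_{G_\theta}\big(\mathbb E_\theta[R\mid B]/n\big)-\frac{C\,(s^*)^{2/3}(\log n)^{1/3}}{P_\theta(B)}.$$

Comparisons of equivariant and coordinatewise rules go back to Hannan and Robbins (1955). This one is uniform in $m$ and scales with $s^*$.

A valid procedure must also control errors at vectors that it cannot distinguish from $\theta$. This leads to a second curve $\bar\omega$. Call a sequence $(m_n,\theta^n)$ *convergent* if $s/n\to\pi_1>0$, the curves $\omega_{G_n}$ converge to some $\omega$, and one of the following cases holds.

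**Case 1: $m$ is fixed.** The laws $G_n$ converge weakly to some $G$. Here $k=m$ for large $n$, and we set
$$\bar\omega(y)=\sup\{\omega_{G'}(y):G'\sim_mG\}.$$

**Case 2: $m\to\infty$ and $\log m=n^{o(1)}$.** With $z_j=k\arcsin(2\theta^n_j-1)$, the measures
$$H_n=\frac1n\sum_j\delta_{z_j},\qquad H_{0,n}=\frac1n\sum_{j:\theta_j^n\in\Theta_0}\delta_{z_j}$$
converge vaguely to limits $H$ and $H_0$.

Let $Z_0=\{0\}$ in the two-sided problem and $Z_0=(-\infty,0]$ in the one-sided problem. Let $\mathcal F$ be the set of bounded continuous functions $F\ge\mathbb 1_{Z_0}$ on $\mathbb R$ whose distributional Fourier transform is supported in $[-1,1]$. The *hidden mass* is
$$\Delta=\inf_{F\in\mathcal F}\int F\,dH-H_0(\mathbb R).\tag{4}$$
This is the limiting dual form of the moment problem of order $k$. It is nonnegative, and the choice $F\equiv1$ gives $\Delta\le H(\mathbb R)-H_0(\mathbb R)$.

Obtain $\bar G_n$ from $G_n$ by moving the $s\wedge\lfloor\Delta n\rfloor$ signals closest to $1/2$ onto $1/2$. We require $\omega_{\bar G_n}$ to converge, and call its limit $\bar\omega$.

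By compactness and Lemma 1(a), every sequence with $\liminf s/n>0$ and $\log m=n^{o(1)}$ has a convergent subsequence. The results below apply along any such subsequence.

### 4.2 The lower bound for the false negative rate and its attainment

Define
$$y^\circ=\max\{y:\omega(y)\le ty\},\qquad\bar y=\max\{y:\bar\omega(y)\le ty\},$$
$$\Psi^\circ=\frac{y^\circ-\omega(y^\circ)}{\pi_1},\qquad\Psi=\frac{\bar y-\omega(\bar y)}{\pi_1}.$$
Let $\mathcal N_\eta(\theta)$ be the set of vectors obtained by changing at most $\eta n$ coordinates of $\theta$ and then permuting. As in local asymptotic minimax theory, the neighborhood excludes superefficiency at isolated vectors.

**Theorem 2.** *In either problem, let $(m_n,\theta^n)$ be convergent and let $t\in(0,1)$.*

*(i) Every oracle at level $t$ has $\limsup_n\mathrm{Pow}(\theta^n,\mathsf T)\le\Psi^\circ$, and some oracle attains $\Psi^\circ$.*

*(ii) Every procedure that is valid at level $t$ satisfies*
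$$\lim_{\eta\downarrow0}\ \limsup_n\ \inf_{\theta\in\mathcal N_\eta(\theta^n)}\mathrm{Pow}(\theta,\mathsf T)\le\Psi.$$

*(iii) If $t\ne\bar\omega'(0+)$, then*
$$\lim_{\eta\downarrow0}\ \liminf_n\ \inf_{\theta\in\mathcal N_\eta(\theta^n)}\mathrm{Pow}(\theta,\hat{\mathsf T})=\Psi.$$

The procedure in (ii) may be designed with full knowledge of $\theta^n$, and need not be a thresholding rule. Apart from the single excluded level, the gap to the oracle is therefore exactly $\Psi^\circ-\Psi$. That level is the critical one below which the optimal power is zero, as in Chi (2007).

In Case 2, the best valid procedure behaves like an oracle that must count the $\Delta n$ weakest signals as nulls when it controls its errors.

### 4.3 When the oracle can be matched

**Corollary 1.** *In Case 2, suppose that all but $o(n)$ signals satisfy $|\theta_j-1/2|\ge\delta_n$.*

*(i) If $k\delta_n\to\infty$, then $\Delta=0$ and $\Psi=\Psi^\circ$ in both problems.*

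*(ii) If $k\delta_n\to c\in(0,\infty)$, then $\Delta\le\pi_1/\cosh^2c$ in the two-sided problem. Equality holds for some convergent sequence.*

*(iii) If $k\delta_n\to c\in(0,\infty)$, then in each problem and for each $t\in(0,1)$, some convergent sequence with this separation has $\Psi^\circ=1$ and $\Psi=0$.*

For $m\gg\log n$ the critical distance is $1/\sqrt{m\log n}$. This is smaller than the standard error of a single coordinate by a factor of order $\sqrt{\log n}$.

**Remark 2.** The gap can also vanish for small $m$. Suppose that the nulls equal $1/2$ and the signals share a fixed value $\vartheta_0$, as in the simulations of Ning (2023). For fixed $m\ge4$, integrating $(\vartheta-1/2)^2(\vartheta-\vartheta_0)^2$ shows that $G$ is determined by its first $m$ moments. Hence $\Psi=\Psi^\circ$.

### 4.4 Sparse signals

**Theorem 3.** *In either problem, let $m_n$ be arbitrary, and suppose that $s\gg\log n$, $s^*=o(n)$ and $s^*=O(s)$. For every $t'\in(0,t)$ and every oracle $\mathsf T$ at level $t'$,*
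$$\mathrm{Pow}(\theta^n,\hat{\mathsf T})\ge\mathrm{Pow}(\theta^n,\mathsf T)-o(1).$$

In the two-sided problem $s^*=s$, so the only assumption is $\log n\ll s\ll n$.

## 5 Discussion

For dense signals, $n$ binomial counts are worth, to first order in power, the first $k(n,m)$ moments of the success probabilities. Optimizing over the priors compatible with the estimated moments gives a procedure that is valid in finite samples and uses all of this information.

Optimality is proved under the FDP constraint (1), and we do not claim it among procedures that control only the FDR. The one-sided problem with few signals and many nulls strictly below $1/2$ is covered by Theorem 1 but not by the power results. The constants in Algorithm 1 were chosen to keep the proofs short, and we have not studied its numerical performance. Unequal numbers of trials are a natural next step.

# Supplement

## S1 Summary of contents and proof sketch

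Section S2 treats error curves. Sections S3–S5 prove the main results. Section S6 contains the two binomial inequalities, and Section S7 contains auxiliary lemmas.

For Theorem 2(iii), we majorize $\beta_A\mathbb 1_{\Theta_0}$, up to a small error, by a polynomial whose mean can be estimated. For Theorem 2(ii), duality gives a configuration with the same $k$ moments and more false discoveries. A valid procedure must limit its rejections there, and contiguity transfers that limit to a neighborhood of $\theta^n$.

We use the following facts throughout. Under $\vartheta$, the density $h_\vartheta$ of $U$ takes the values $2^m\vartheta^x(1-\vartheta)^{m-x}$, $x=0,\dots,m$, on consecutive intervals. This sequence is monotone and convex in $x$. In both problems $v_G(A)\le|A|$, and $v_G(A)$ is a nondecreasing function of $|A|$ alone. The same holds for $\hat v$.

For a function $g$ on $[0,1]$, put $\tilde g(z)=g\big((1+\sin(z/k))/2\big)$ for $z\in\mathbb R$. If $g$ is a polynomial of degree $l$, then $\tilde g$ has frequencies in $[-l/k,l/k]$. The Fisher information for $z$ is $m/k^2$, so
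$$\sum_x\big|\partial_z\,b_{(1+\sin(z/k))/2}(x)\big|\le\iota_n:=\sqrt m/k.\tag{S1}$$
Hence $\tilde\beta_A$ is $\iota_n$-Lipschitz and $\tilde\beta_A(0)=|A|$. In Case 2, $\iota_n\to0$.

## S2 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Put $h=\int h_\vartheta\,dG$ and $h_0=\int_{\Theta_0}h_\vartheta\,dG$. In the two-sided problem, $h_0$ is constant, and $h$ is first nonincreasing and then nondecreasing. In the one-sided problem, $h_0$ is nonincreasing and $h-h_0$ is nondecreasing.

In both cases there is therefore $c\in[0,1]$ such that, almost everywhere, $h_0\le ch$ on $A_G(y)$ and $h_0\ge ch$ off it. Also $r_G(A_G(y))=y$. The Neyman–Pearson argument shows that $A_G(y)$ minimizes $\int\varphi h_0$ among tests with $\int\varphi h=y$, and that
$$\omega_G(y)=\max_{c\in[0,1]}\Big\{cy-\int(ch-h_0)_+\Big\}.\tag{S2}$$
This proves (a).

For (b), let $A=A_G(y)$. First,
$$v_{G'}(A)\ge\omega_{G'}(r_{G'}(A))\ge\omega_{G'}(y)-\varepsilon.$$
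Next, let $A'=A_{G'}(y+\varepsilon)$, or $A'=[0,1]$ if $y+\varepsilon>1$. Then $r_G(A')\ge y$, so $|A'|\ge|A|$. Hence $v_{G'}(A)\le v_{G'}(A')\le\omega_{G'}(y)+\varepsilon$. ∎

In particular, changing $\eta n$ coordinates changes $r$ and $v$ by at most $\eta$, and the error curve by at most $2\eta$.

**Proof of Proposition 1.** If $s^*\le\log n$, the claim follows from $V\ge R-s$ and $\omega_{G_\theta}(y)\le y$. Otherwise put $\varepsilon=(\log n/s^*)^{1/3}$. By sufficiency, the procedure is a randomized function of $(U_j)$.

We use a geometric partition, as in Birgé (1987). Cut $[0,1]$ at $u_i=(1+\varepsilon)^{-i}/2$ and at $1-u_i$, for $i=0,1,\dots$, stopping when $u_i\le1/n$. This gives two end cells and $O(\varepsilon^{-1}\log n)$ inner cells. An inner cell $E$ has $|E|\le\varepsilon\min(u,1-u)$ for every $u\in E$. Since $h_\vartheta$ is a monotone density,
$$\sum_{E\text{ inner}}\int_E\big(h_\vartheta-\inf_Eh_\vartheta\big)\le\varepsilon\int\min(u,1-u)\,|dh_\vartheta(u)|\le\varepsilon.$$

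Generate $U_j$ as follows. With probability $|E|\inf_Eh_{\theta_j}$, give $j$ the label $E$ and draw $U_j$ uniformly on the inner cell $E$. With the remaining probability, leave $j$ unlabelled and draw $U_j$ from the residual density. Call $j$ *exceptional* if it is unlabelled and falls in an inner cell. The expected number of exceptional coordinates is at most $\varepsilon s^*$.

Let $\mathcal G$ be generated by the labels and the unlabelled values. By equivariance, $P(\mathsf T_j=1,B\mid\mathcal G)$ is the same for all $j$ with a given label, and it is at most $P(B\mid\mathcal G)$.

Let $S_E$ and $N_E$ count the signals and nulls labelled $E$. Let $S_{\rm end}$ count the signals in end cells, and $S_{\rm exc}$ the exceptional signals. For $c\in[0,1]$ we have $cR-V=cD-(1-c)V$, and therefore
$$\mathbb E[(cR-V)\mathbb 1_B]\le\mathbb E[W\mathbb 1_B],\qquad W=S_{\rm exc}+cS_{\rm end}+\sum_E\big(cS_E-(1-c)N_E\big)_+.$$

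Write $\sigma_E$, $\nu_E$ and $\sigma_{\rm end}$ for the means of $S_E$, $N_E$ and $S_{\rm end}$, and set
$$w=c\sigma_{\rm end}+\sum_E(c\sigma_E-(1-c)\nu_E)_+.$$
In each end cell, either the nulls or the signals have expected number at most one. Taking $G=G_\theta$ in the definitions of $h$ and $h_0$, we obtain
$$w\le n\int(ch-h_0)_++\varepsilon s^*+2.$$

The positive part is convex and Lipschitz. So the term of $W$ indexed by $E$ exceeds that of $w$ by at most
$$|S_E-\sigma_E|+\min\{1,\sigma_E/\nu_E\}\,|N_E-\nu_E|,$$
where the second term is zero if $\nu_E=0$. This bound has mean at most $2\sqrt{\sigma_E}$. By Cauchy–Schwarz,
$$\mathbb E(W-w)_+\le\varepsilon s^*+C\sqrt{s\,\varepsilon^{-1}\log n}\le C'\varepsilon s^*.$$
Thus
$$\mathbb E[V\mathbb 1_B]\ge c\,\mathbb E[R\mathbb 1_B]-nP(B)\int(ch-h_0)_+-C''\varepsilon s^*.$$
Maximize over $c$ and apply (S2). ∎

## S3 Proof of Theorem 1 and a power lemma

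Let $\mathcal E$ be the event that $G_\theta\in\mathcal C$ and
$$\Big|\sqrt{V(A)}-\sqrt{n\,v_{G_\theta}(A)}\Big|\le\sqrt{2L}\quad\text{for all }A\in\mathcal A.\tag{S3}$$
Hoeffding's inequality gives $P(G_\theta\notin\mathcal C)\le t/(2n)$. Apply Lemma S5 to each tail of the null coordinates, and use the triangle inequality in $\mathbb R^2$. This shows that (S3) fails with probability at most $4ne^{-L}=t/(2n)$.

On $\mathcal E$, every region with $\hat q(A)\le t$ has $V(A)\le t(1-1/n)R(A)$. Therefore $P(\mathrm{FDP}>t)\le t/n$ and $\mathrm{FDR}\le t(1-1/n)+t/n=t$. ∎

**Lemma S1.** *Suppose $s\gg\log n$. Let $y_n\asymp s/n$ and $A_n=A_{G_n}(y_n)$. If $P(\hat v(A_n)\le t'y_n)\to1$ for some $t'<t$, then $\hat{\mathsf T}$ has*
$$\mathbb ED\ge n\big(y_n-\omega_{G_n}(y_n)\big)-o(s).$$

*Proof.* Chebyshev's inequality gives
$$R(A_n)=ny_n+o_P(s),\qquad D(A_n)=n(y_n-\omega_{G_n}(y_n))+o_P(s).$$
Since $L=o(s)$, we have $\hat q(A_n)\le t$ with probability tending to one. Work on this event and on $\mathcal E$.

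If $|\hat A|\le|A_n|$, put $A'=A_n$. Otherwise choose a region $A'\supseteq A_n$ with $|A'|=|\hat A|$. In both cases $R(\hat A)\ge R(A')$. In the second case this holds because $\hat v(A')=\hat v(\hat A)$, so a larger $R(A')$ would contradict the choice of $\hat A$.

Also $v_{G_n}(\hat A)\le v_{G_n}(A')=O(s/n)$, because $nv_{G_n}(\hat A)\le tR(\hat A)\le ts/(1-t)$. By (S3), $V(\hat A)\le V(A')+o(s)$. Hence
$$D(\hat A)\ge D(A')-o(s)\ge D(A_n)-o(s).\qquad∎$$

## S4 Proof of Theorem 2

Fix $y\in(0,1]$ and put $A_n=A_{G_n}(y)$. We first record that
$$\bar\omega(y)+o(1)=\begin{cases}\sup_{G'\sim_mG}v_{G'}(A_n)&\text{in Case 1},\\ v_{G_n}(A_n)+\Delta|A_n|&\text{in Case 2}.\end{cases}\tag{S4}$$
In Case 1 this is Lemma 1(b), since $r_{G'}=r_G=r_{G_n}+o(1)$ uniformly.

In Case 2, the limit $H-H_0$ of the rescaled signals has mass at least $\Delta$. For each $\varepsilon>0$, all but $\varepsilon n$ of the moved signals therefore have $z_j$ in a fixed bounded set. By (S1), uniformly in $A$,
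$$r_{\bar G_n}(A)=r_{G_n}(A)+o(1),\qquad v_{\bar G_n}(A)=v_{G_n}(A)+\Delta|A|+o(1).$$
Lemma 1(b) again gives (S4). These formulas also show that changing $o(n)$ coordinates preserves convergence and all the limits.

### S4.1 The oracle

An oracle has $\mathbb EV\le t\,\mathbb ER+o(n)$. Apply Proposition 1 with $B$ the whole space. Every limit point $y'$ of $\mathbb ER/n$ satisfies $\omega(y')\le ty'$, so $y'\le y^\circ$. Along the same subsequence,
$$\limsup\mathbb ED/n\le y'-\omega(y')\le y^\circ-\omega(y^\circ).$$
Rejecting on $A_{G_n}(y^\circ)$ is an oracle that attains this bound. This proves (i).

### S4.2 Attainment

**Lemma S2.** *On $\mathcal E$, we have $\hat v(A_n)\le\bar\omega(y)+o(1)$, with a deterministic remainder.*

*Proof.* It suffices to bound $v_{G^{(n)}}(A_n)$ for an arbitrary sequence of probability measures with $|G^{(n)}(C_l)-G_n(C_l)|\le2\rho_l$ for all $l\le m$.

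*Case 1.* Here $\rho_l\to0$. Along a subsequence, $G^{(n)}$ converges to some $G'\sim_mG$, and $\beta_{A_n}$ converges uniformly. Since $\Theta_0$ is closed, $v_{G^{(n)}}(A_n)\le v_{G'}(A_n)+o(1)$. Now use (S4).

*Case 2.* Fix $F\in\mathcal F$, $\delta\in(0,1/3)$ and $M\ge1$. For $l\le(1-\delta)k$, convexity of $I$ gives $2mI(l/m)\le(1-\delta)\log n$. Lemma S3 and the assumption $\log m=n^{o(1)}$ then yield
$$\sum_{1\le l\le(1-\delta)k}\rho_l/l\le n^{-\delta/2+o(1)}.\tag{S5}$$

Put $F_\delta(z)=F((1-3\delta)z)$, which still majorizes $\mathbb 1_{Z_0}$. Let $\chi$ equal one on $[-M,M]$, vanish outside $[-2M,2M]$, and be linear in between. With $z=k\arcsin(2\vartheta-1)$, define
$$w(\vartheta)=\beta_{A_n}(\vartheta)\big\{\chi(z)F_\delta(z)+(1-\chi(z))\mathbb 1_{Z_0}(z)\big\}.$$
Then $w\ge\beta_{A_n}\mathbb 1_{\Theta_0}$. The total variation of $w$ is bounded in $n$, because $\beta_{A_n}$ is a sum of two monotone functions with values in $[0,1]$.

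Let $\kappa$ be an even real Schwartz function whose Fourier transform equals one on $[-1+2\delta,1-2\delta]$ and vanishes outside $[-1+\delta,1-\delta]$. Then $\kappa*\tilde w=\tilde P$ for a polynomial
$$P=\sum_{l\le(1-\delta)k}a_lC_l.$$
The variation bound gives $a_l=O(1/l)$ for $l\ge1$. By (S5), $G^{(n)}(P)-G_n(P)\to0$.

To compare $P$ with $w$, write $\tilde w=p_1F_\delta+p_2+p_3$. Here $p_1=\tilde\beta_{A_n}\chi$, and $p_2$ is the periodic extension of the second summand of $w$. Both are Lipschitz with constant $1/M+\iota_n$. The remainder $p_3$ is bounded and supported within distance $2M$ of the nonzero multiples of $k\pi$.

Since $\kappa*F_\delta=F_\delta$ and $\int\kappa=1$, evaluating on $|z|\le k\pi/2$ gives
$$\|P-w\|_\infty\le(1+\|F\|_\infty)(1/M+\iota_n)\int|z\kappa(z)|\,dz+o(1).$$
Hence $v_{G^{(n)}}(A_n)\le G_n(w)+C_{F,\delta}/M+o(1)$. By (S1) and vague convergence,
$$G_n(w)=v_{G_n}(A_n)+|A_n|\Big(\int\chi F_\delta\,dH-\int\chi\,dH_0\Big)+o(1).$$
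Let $M\to\infty$, then $\delta\to0$, and take the infimum over $F$. The claim follows from (4) and (S4). ∎

We now prove (iii). Changing $o(n)$ coordinates preserves all limits, so by a diagonal argument it is enough to bound the power at $\theta^n$ from below.

If $t<\bar\omega'(0+)$, then $\Psi=0$. If $t>\bar\omega'(0+)$, convexity gives $\bar\omega(y)<ty$ for every $y\in(0,\bar y)$. Lemmas S1 and S2 then give limiting power at least $(y-\omega(y))/\pi_1$. Let $y\uparrow\bar y$. The reverse inequality follows from Theorem 1 and part (ii).

### S4.3 The bound for all valid procedures

If $\bar y=1$, then $\Psi=1$ and there is nothing to prove. Otherwise fix $y\in(\bar y,1]$. Choose $\varepsilon>0$ and a large integer $q$ such that $\eta=1/q$ satisfies
$$\eta<\pi_1,\qquad\bar\omega(y)-4\eta>(t+\varepsilon)y.\tag{S6}$$

Applying the procedure after a uniformly random permutation preserves validity and averages its power over permutations of $\theta$. We may therefore assume that it is equivariant. The conditional law of $R$ then depends only on the unordered counts.

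**Step 1: a least favorable measure.** Sort the coordinates of $\theta^n$, and let $J$ consist of every $q$th index. Put $\eta_n=|J|/n$, so that $\eta_n\le\eta$ and $\eta_n\to\eta$. The distribution function of $n^{-1}\sum_{j\notin J}\delta_{\theta_j}$ is within $O(1/n)$ of that of $(1-\eta)G_n$.

In Case 1, let $K=J^c$. In Case 2, choose $M$ with $H(|z|\ge M)\le\eta/3$, and let $K=\{j\notin J:|z_j|<M\}$. Put
$$G^{\rm in}=\frac1n\sum_{j\in K}\delta_{\theta_j},\qquad G^{\rm out}=\frac1n\sum_{j\notin J\cup K}\delta_{\theta_j},\qquad g=\beta_{A_n}\mathbb 1_{\Theta_0}.$$

Lemma S6 provides a probability measure $Q$ and a measure $G^\dagger\sim_kG^{\rm in}+\eta_nQ/3$. It also provides a polynomial $P_n\ge g$ of degree at most $k$ such that
$$G^\dagger(g)\ge G^{\rm in}(P_n)+\frac{\eta_n}3\max P_n-\frac1n.$$
Since $G^\dagger(g)\le1$ and $P_n\ge0$, these polynomials are uniformly bounded. We claim that
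$$(G^\dagger+G^{\rm out})(g)\ge\bar\omega(y)-2\eta-o(1).\tag{S7}$$

In Case 1, $G^{\rm in}(P_n)=(1-\eta)G(P_n)+o(1)$. For every $G'\sim_mG$ we have $G(P_n)=G'(P_n)\ge v_{G'}(A_n)$. So (S4) gives (S7).

In Case 2, the functions $\tilde P_n$ are uniformly bounded and have frequencies in $[-1,1]$. Bernstein's inequality for trigonometric polynomials makes them equicontinuous. Any subsequence therefore has a further subsequence along which $|A_n|\to a$ and $\tilde P_n\to F$ locally uniformly.

The limit $F$ is bounded, has Fourier transform supported in $[-1,1]$, and satisfies $F\ge a\mathbb 1_{Z_0}$. Therefore
$$\begin{aligned}\liminf G^\dagger(g)&\ge(1-\eta)\int_{|z|<M}F\,dH+\frac\eta3\sup F\\&\ge(1-\eta)\int F\,dH\\&\ge a\big(\Delta+H_0(\mathbb R)\big)-\eta.\end{aligned}$$
On the other hand,
$$v_{G_n}(A_n)\le G^{\rm out}(g)+\eta+aH_0(\mathbb R)+o(1).$$
Together with (S4), these bounds prove (S7).

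**Step 2: two priors.** Lemma S4 gives a probability measure $Q'$ with
$$\big|f_{G^\dagger}-f_{G^{\rm in}+\eta_nQ/3}\big|\le8n^{-1/2}f_{Q'}.\tag{S8}$$
Let $n'=|J\cup K|$ and $Q_*=(Q+Q'+\delta_{1/2})/3$. Define the probability measures
$$\Gamma_1=\frac n{n'}\big(G^{\rm in}+\eta_nQ_*\big),\qquad\Gamma_2=\frac n{n'}\Big(G^\dagger+\frac{\eta_n}3(Q'+\delta_{1/2})\Big).$$

The prior $\Pi_1$ redraws the coordinates in $J$ independently from $Q_*$. The prior $\Pi_2$ redraws those in $J\cup K$ independently from $\Gamma_2$. Both leave the other coordinates unchanged. Note that $\Pi_1$ is supported on $\mathcal N_\eta(\theta^n)$.

**Step 3: contiguity.** We show that the law of the unordered counts under $\Pi_1$ is contiguous to their law under $\Pi_2$. The counts outside $J\cup K$ are independent of the others and have the same law under both priors. It thus suffices to consider $J\cup K$.

By (S8), $\chi^2(f_{\Gamma_1}\|f_{\Gamma_2})\le192/(n'\eta_n)$. Hence $f_{\Gamma_1}^{\otimes n'}$ is contiguous to $f_{\Gamma_2}^{\otimes n'}$. It remains to compare the unordered counts under $\Pi_1$ with an i.i.d. sample from $f_{\Gamma_1}$.

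In Case 1, the two histograms have the same mean. Under $\Pi_1$, the histogram has an independent multinomial summand with $|J|$ trials and cell probabilities at least $2^{-m}/3$. By Stirling's formula, all its point masses are $O(n^{-m/2})$. It also lies within $O_P(\sqrt n)$ of its mean.

For the i.i.d. sample, the cell probabilities are again bounded below. So each histogram within $C\sqrt n$ of the mean has probability at least $c_Cn^{-m/2}$, where $c_C>0$. Contiguity follows.

In Case 2, apply Lemma S7 to the laws $b_{\theta_j}$, $j\in K$, and $|J|$ copies of $f_{Q_*}$. By (S1), the sum over $x$ of their pointwise maximum is at most $2+2M\iota_n$. Since $f_{Q_*}\ge b/3$, any two of them have affinity at least $1/3-2M\iota_n$. The $\chi^2$ divergence is therefore bounded, which gives contiguity.

**Step 4: a valid procedure makes few rejections.** Draw $\theta'$ from $\Pi_2$. By (S8), the mean of $r_{G_{\theta'}}(A)$ is within $\eta+o(1)$ of $r_{G_n}(A)$, uniformly in $A$. Its fluctuations are $o_P(1)$ uniformly in $A$, by the Glivenko–Cantelli argument applied to each tail. By (S7) and Chebyshev's inequality,
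$$v_{G_{\theta'}}(A_n)\ge\bar\omega(y)-2\eta-o_P(1).$$

Lemma 1(b) and (S6) show that $\omega_{G_{\theta'}}(y)\ge(t+\varepsilon)y$ with probability tending to one. By convexity, the same inequality then holds at every $y'\ge y$.

For such $\theta'$, Proposition 1 with $B=\{R\ge ny\}$ gives
$$\mathbb E_{\theta'}[(V-tR)\mathbb 1_B]\ge\varepsilon ny\,P_{\theta'}(B)-o(n).$$
Validity bounds the left side by $o(n)$, uniformly in $\theta'$. So $P(B)\to0$ under $\Pi_2$, and by Step 3 also under $\Pi_1$.

**Step 5: conclusion.** There are thus vectors $\tilde\theta^n\in\mathcal N_\eta(\theta^n)$ at which $\mathbb ER\le ny+o(n)$. Each has at least $s-\eta n$ signals, and its error curve is within $2\eta$ of $\omega_{G_n}$. Proposition 1 and Lemma 1(a) yield
$$\limsup_n\mathrm{Pow}(\tilde\theta^n,\mathsf T)\le\frac{y-\omega(y)+2\eta}{\pi_1-\eta}.$$
Let $\eta\to0$ and then $y\downarrow\bar y$. ∎

## S5 Proofs of Corollary 1 and Theorem 3

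**Proof of Corollary 1.** In (i), $H=H_0$, so $\Delta=0$.

In (ii), $H-H_0$ is supported on $\{|z|\ge2c\}$ and has mass at most $\pi_1$. The classical extremal function
$$F(z)=\cos^2\big(\tfrac12\sqrt{z^2-4c^2}\big)/\cosh^2c$$
is entire of exponential type one and bounded on $\mathbb R$, so it belongs to $\mathcal F$. It equals $1$ at the origin and is at most $\cosh^{-2}c$ on $\{|z|\ge2c\}$. This proves the bound.

For sharpness, put $\gamma=2c$ and $x_j=(\gamma^2+\pi^2j^2)^{1/2}$. Any $F\in\mathcal F$ extends to an entire function with $|F(z)|\le\|F\|_\infty e^{|\operatorname{Im}z|}$. Let $F_e$ be its even part, and integrate
$$\frac{F_e(\sqrt{\zeta^2+\gamma^2})}{(\zeta^2+\gamma^2)\sin\zeta}$$
over the circles $|\zeta|=(N+1/2)\pi$. The integrand is $O(N^{-2})$ there, so the residues sum to zero. This gives
$$F(0)=\gamma\sinh\gamma\sum_{j\in\mathbb Z}(-1)^j\frac{F_e(x_j)}{x_j^2}.$$

The weights with even $j$ sum to $\frac12\sinh\gamma\coth(\gamma/2)=\cosh^2c$. Move the odd terms to the left and divide by $\cosh^2c$. We obtain symmetric probability measures $H^*$ and $H'$ with $\int F\,dH^*=\int F\,dH'$ for all $F\in\mathcal F$. Here $H^*$ is supported on $\{|z|\ge2c\}$, and $H'(\{0\})=\cosh^{-2}c$. Consequently,
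$$\inf_{F\in\mathcal F}\int F\,dH^*-H^*(Z_0)\ \ge\ \begin{cases}\cosh^{-2}c&\text{(two-sided)},\\ \tfrac12\cosh^{-2}c&\text{(one-sided)}.\end{cases}$$

Any probability measure $H$ on $\{0\}\cup\{|z|\ge2c\}$ arises from a sequence with the required separation. Indeed, take $\theta_j=1/2+\delta_n\xi_j/(2c)$, where the $\xi_j$ lie in that set, have empirical law converging to $H$, and grow slowly enough. By (S1), such a sequence has
$$\omega(y)=\pi_0y,\qquad\bar\omega(y)=(\pi_0+\Delta)y,\qquad\text{where }\pi_0=H(Z_0).$$
The choice $H=(1-\pi_1)\delta_0+\pi_1H^*$ gives equality in (ii).

For (iii), put $\varepsilon=\min(t,1-t)/2$ and
$$H=\varepsilon H^*+a\delta_0+(1-\varepsilon-a)\delta_{2c}.$$
Choose $a$ so that $\pi_0=t-\varepsilon/(4\cosh^2c)$. Since $\Delta\ge\varepsilon/(2\cosh^2c)$, we have $\pi_0<t<\pi_0+\Delta$. Hence $y^\circ=1$ and $\bar y=0$. ∎

**Proof of Theorem 3.** For the oracle, $(1-t')R\le s+o_P(s)$. So $B=\{R\le2s/(1-t')\}$ has probability tending to one. Put $y_n=\mathbb E[R\mid B]/n$. Under the assumptions, the remainder in Proposition 1 is $o(s)$. Therefore
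$$n\,\omega_{G_n}(y_n)\le t'ny_n+o(s),\qquad\mathbb ED\le n\big(y_n-\omega_{G_n}(y_n)\big)+o(s).$$

Along subsequences with $ny_n/s\to0$, the oracle has vanishing power. We may thus assume $y_n\asymp s/n$. For $A_n=A_{G_n}(y_n)$,
$$\hat v(A_n)\le|A_n|\le\frac{\omega_{G_n}(y_n)}{1-s^*/n}\le(t'+o(1))y_n.$$
Lemma S1 completes the proof. ∎

## S6 Useful lemmas for binomial distributions

**Lemma S3.** *For $1\le l\le m$,*
$$\|c_l\|_\infty\le2\big(1+l/\sqrt m\big)\,e^{mI(l/m)}.$$

*Proof.* Let $\Phi(a,d)=(a+id)^{m+l}(a-id)^{m-l}$, and let $q_x$ be its coefficient of $a^{2x}d^{2m-2x}$. These coefficients are real, and all the others are imaginary. At $a=\cos(\psi/2)$ and $d=\sin(\psi/2)$ we have $\Phi=e^{il\psi}$. Taking real parts, with $\vartheta=a^2$, gives $c_l(x)=q_x/\binom mx$.

For $x\in\{0,m\}$, $|c_l(x)|=1$. Otherwise put $p=x/m$, $r=2\sqrt{p(1-p)}$ and $\tau=l/m$. Evaluate $\Phi$ at $a=\sqrt p$ and $d=\sqrt{1-p}\,e^{i\alpha}$. With $u=-r\sin\alpha$, we have $|a\pm id|^2=1\pm u$. Pinsker's inequality gives
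$$|\Phi|=(1+u)^{m(1+\tau)/2}(1-u)^{m(1-\tau)/2}\le e^{mI(\tau)-m(u-\tau)^2/2}.$$

For uniform $\alpha$, the variable $|\sin\alpha|$ stochastically dominates a uniform variable on $[0,1]$. Cauchy's coefficient bound therefore yields
$$|c_l(x)|\,b_p(x)\le e^{mI(\tau)}\int_0^\infty e^{-m(ry-\tau)_+^2/2}\,dy=e^{mI(\tau)}\,\frac{l/\sqrt m+\sqrt{\pi/2}}{r\sqrt m}.$$
The standard Stirling bound $b_p(x)\ge(8mp(1-p))^{-1/2}=1/(r\sqrt{2m})$ finishes the proof. ∎

**Lemma S4.** *Let $k$ be given by (2). If $G\sim_kG'$ are measures of mass at most one, then there is a probability measure $Q'$ on $[0,1]$ such that*
$$|f_G(x)-f_{G'}(x)|\le8n^{-1/2}f_{Q'}(x)\quad\text{for all }x.$$

*Proof.* If $k=m$, then $f_G=f_{G'}$. Otherwise put $l=k+1$. We have $I(\tau)=\sup_{\rho>0}(\tau\rho-\log\cosh\rho)$ and $2mI(l/m)>\log n$. So there is $\rho>0$ with
$$e^{-l\rho}\cosh^m\rho\le n^{-1/2}.$$
In particular, $e^{-2l\rho}\le1/2$.

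Lift $G-G'$ through $\vartheta=\cos^2(\psi/2)$ to an even signed measure $\sigma$ on the circle. Its total variation is at most $2$. Its coefficients $\hat\sigma(j)=\int e^{ij\psi}d\sigma$ vanish for $|j|<l$.

Let $\mathsf P_\rho$ be the Poisson kernel, the probability measure with coefficients $e^{-|j|\rho}$. Define
$$\sigma_1=\sum_{p\ge0}\big(-e^{-2l\rho}\mathsf P_{2\rho}\big)^{*p}*\sigma,\qquad\nu_\pm=\sigma_1*\big(e^{\mp il\psi}\mathsf P_\rho\big).$$
Each $\nu_\pm$ has total variation at most $4$, and
$$\hat\nu_\pm(j)=\frac{\hat\sigma(j)\,e^{-|j\mp l|\rho}}{1+e^{-2(l+|j|)\rho}}.$$

For every trigonometric polynomial $w$,
$$\int w\,d\sigma=e^{-l\rho}\Big\{\int w(\psi-i\rho)\,d\nu_++\int w(\psi+i\rho)\,d\nu_-\Big\}.$$
To check this, take $w=e^{ij\psi}$. Both sides vanish if $|j|<l$. If $|j|\ge l$, the identity follows from
$$e^{-l\rho}\big(e^{j\rho-|j-l|\rho}+e^{-j\rho-|j+l|\rho}\big)=1+e^{-2(l+|j|)\rho}.$$

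Now take $w(\psi)=b_{\cos^2(\psi/2)}(x)$. We have
$$\big|\cos^2\tfrac{\psi\pm i\rho}2\big|=\tfrac12(\cosh\rho+\cos\psi),\qquad\big|\sin^2\tfrac{\psi\pm i\rho}2\big|=\tfrac12(\cosh\rho-\cos\psi).$$
Hence $|w(\psi\pm i\rho)|=\cosh^m\!\rho\;b_{\vartheta(\psi)}(x)$, where $\vartheta(\psi)=\frac12(1+\cos\psi/\cosh\rho)$. Take $Q'$ to be the normalized image of $|\nu_+|+|\nu_-|$ under $\vartheta(\cdot)$, or any probability measure if this image is zero. ∎

## S7 Auxiliary lemmas

**Lemma S5.** *Let $N(u)$ count how many of at most $n$ independent continuous variables on $[0,1]$ are at most $u$, and let $\mu(u)=\mathbb EN(u)$. Then*
$$P\Big(\sup_u\big|\sqrt{N(u)}-\sqrt{\mu(u)}\big|>\sqrt L\Big)\le2ne^{-L}.$$

*Proof.* Chernoff's bound for either tail of $N(u)$ at the value $i$ has exponent
$$i\log(i/\mu)-i+\mu\ge(\sqrt i-\sqrt\mu)^2.$$
An upward violation with $N(u)=i$ implies $N(u_i)\ge i$, where $u_i$ is the largest point with $\sqrt{\mu(u_i)}\le\sqrt i-\sqrt L$. This has probability at most $e^{-L}$. Sum over $i=1,\dots,n$. Downward violations are treated in the same way, with $i=0,\dots,n-1$. ∎

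**Lemma S6.** *Let $G$ be a finite measure on $[0,1]$, let $\eta>0$, and let $g:[0,1]\to[0,1]$ be upper semicontinuous. There are a probability measure $Q$ and a measure $G'\sim_kG+\eta Q$ such that*
$$G'(g)\ge\inf\{G(P)+\eta\max P:\ P\ge g,\ \deg P\le k\}.$$

*Proof.* Let $c=G([0,1])+\eta$. Let $G'$ range over measures of mass $c$, and $Q$ over probability measures. These pairs form a weakly compact convex set. Sion's minimax theorem gives
$$\max_{G',Q}\inf_P\{G'(g-P)+G(P)+\eta Q(P)\}=\inf_P\{c\max(g-P)+G(P)+\eta\max P\}.$$
The left side is the maximum of $G'(g)$ subject to $G'\sim_kG+\eta Q$. The expression on the right is unchanged when a constant is added to $P$, so we may assume $\max(g-P)=0$. ∎

**Lemma S7** (Han and Niles-Weed, 2024, Theorem 1.2(2)). *Let $P_1,\dots,P_N$ be laws on a finite set. Let $\mathbb P$ be the law of independent draws from them, listed in uniformly random order, and let $\mathbb Q=(N^{-1}\sum_iP_i)^{\otimes N}$. If $\alpha=\min_{i,j}\sum_x\sqrt{P_i(x)P_j(x)}>0$, then*
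$$1+\chi^2(\mathbb P\|\mathbb Q)\le(e/\alpha^2)^{\mathsf C},\qquad\mathsf C=\sup_\pi\sum_i\pi_i\,\chi^2\Big(P_i\,\Big\|\,\sum_j\pi_jP_j\Big),$$
*where the supremum is over probability vectors.*

We use this with the elementary bound $\mathsf C\le\sum_x\max_iP_i(x)-1$.
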